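# CAQE vs QCDCL Revisited: A Short Proof via Dominating Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** CAQE and QCDCL are two leading approaches to solving quantified Boolean formulas. Böhm and Beyersdorff proved that QCDCL simulates the core procedure of CAQE (without failed assumptions) on false $\Sigma_3^b$ QCNFs with the XT-property, provided that purely propositional CDCL steps are not counted. Preprocessing with one new universal variable extends this to all false $\Sigma_3^b$ QCNFs. We give a short, self-contained proof with the same bounds, which needs no strategy extraction, CAQE width or decision lists. The outermost assignments tested by CAQE dominate all others, and resolution over the innermost block preserves this. Hence QCDCL only has to exclude the tested assignments, at the cost of one trail each. We also obtain the exponential separation without cube learning, and a linear simulation of core CAQE refutations by Q-resolution with an NP oracle for arbitrary prefixes.

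## 1 Introduction

Solvers for quantified Boolean formulas (QBF) follow several quite different paradigms. Quantified conflict-driven clause learning (QCDCL) [12] assigns variables one at a time and learns from conflicts. CAQE [9], like the related method of clause selection [7], asks a SAT solver to assign a whole quantifier block and passes the unsatisfied clauses on to the next block.

Proof complexity compares such paradigms by treating their runs as proofs. A proof system for QCDCL was developed in [2], and Tentrup [10] related clausal abstraction to level-ordered Q-resolution. Recently, Böhm and Beyersdorff [5] introduced the system $\mathsf{CAQE}^{\mathsf{CORE}}$, which models CAQE without failed assumptions and without reuse of refinement clauses across calls. They compare it to QCDCL while discounting propositional reasoning, in the spirit of [3]. A SAT call of CAQE then counts as one step, and the purely propositional *CDCL steps* of QCDCL are free. Their main result is a simulation on formulas with prefix $\exists X\forall U\exists T$, called $\Sigma_3^b$ formulas.

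**Our results.** We reprove this simulation at full strength, together with two companion results.

**(a)** Let $\kappa$ be a $\mathsf{CAQE}^{\mathsf{CORE}}$ refutation of a false $\Sigma_3^b$ QCNF $\Phi$ with the XT-property. Then $\Phi$ has a QCDCL refutation whose size, not counting CDCL steps, is at most $|\kappa|\cdot|\mathrm{var}(\Phi)|$. Without the XT-property, the bound $|\kappa|\cdot(|\mathrm{var}(\Phi)|+1)$ holds for the preprocessed formula (Corollary 13). This is [5, Corollary 51].

**(b)** On false $\Sigma_3^b$ QCNFs with the XT-property, QCDCL refutations can be exponentially shorter than $\mathsf{CAQE}^{\mathsf{CORE}}$ refutations, even without cube learning (Proposition 15). The separation in [5, Theorem 40] relies on cube learning through [6].

**(c)** Q-resolution with an NP oracle simulates $\mathsf{CAQE}^{\mathsf{CORE}}$ refutations in linear size, for every prefix (Theorem 6). In [5, Corollary 39] the simulation is polynomial and assumes bounded alternation.

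The idea behind (a) is as follows. For every assignment of $X$, CAQE tests one that satisfies at least the same clauses. This remains true when we add clauses learned by resolving over $T$. We let QCDCL repeatedly pick a tested assignment that is not yet excluded and learn a clause excluding it. Once the tested assignments are excluded, so are all others, and the remaining work is propositional.

**Relation to the original proof.** The only earlier proof we know is that of [5]. It extracts a winning strategy (Proposition 18), bounds the CAQE width by the proof size (Proposition 32), and builds a decision list from lexicographically least optimal moves (Theorem 37). QCDCL must then obtain a subclause of a prescribed clause for each entry of the list (Theorem 49). This involves recording the origin of each learned clause, and a separate case for trails that deviate from the intended assignment.

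We prescribe neither the clauses to be learned nor their order. This removes the first three steps and the bookkeeping in the fourth. The separate case disappears because we only follow assignments that are not yet excluded.

From [5] we keep the division into rounds with pivots in $T$, the final CDCL phase and the preprocessing. Lemma 2 is the part of their coverage lemma (Lemma 17) that we need. Lemma 10 combines a semantic form of their invariant with the known persistence of the XT-property [4]. We prove all of these facts from the definitions.

**Organisation.** Section 2 fixes notation. Section 3 recalls $\mathsf{CAQE}^{\mathsf{CORE}}$ and introduces dominating sets. Section 4 treats Q-resolution. Section 5 proves the main result and is independent of Section 4. Section 6 concludes.

## 2 Preliminaries

Clauses and assignments are sets of literals, and $\langle V\rangle$ is the set of assignments of the variables $V$. We write $\sigma\vDash C$ if $\sigma\cap C\neq\emptyset$. We say that $\sigma$ *falsifies* $C$ if it contains the negation of every literal of $C$. The clause $C|_V$ consists of the literals of $C$ over $V$. If $\sigma\nvDash C$, then $C|_\sigma$ is $C$ without the literals falsified by $\sigma$. Restricting a CNF by $\sigma$ deletes the satisfied clauses and restricts the others.

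A *QCNF* $\Phi$ consists of a prefix of alternating quantifier blocks and a matrix $C_1\wedge\dots\wedge C_k$. We use the usual conventions (cf. [2, 5]): the last block is existential, input clauses are not tautological, and the prefix quantifies the variables $\mathrm{var}(\Phi)$ of the matrix. The *reduction* $\mathrm{red}(C)$ deletes each universal literal of $C$ that is quantified right of all existential literals of $C$.

Let $C^\exists$ and $C^\forall$ denote the existential and the universal part of $C$. The system $\mathsf{Q\text{-}Res}^{\mathsf{NP}}$ [1] is Q-resolution [8] with an NP oracle. Its lines are input clauses, reductions of earlier lines, or conclusions of the *oracle rule*. This rule derives a non-tautological clause $K$ from earlier lines $L_1,\dots,L_s$ if
$$L_1^\exists\wedge\dots\wedge L_s^\exists\vDash K^\exists\qquad\text{and}\qquad L_i^\forall\subseteq K^\forall\ \text{ for all } i.$$
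A refutation derives the empty clause, and its size is the number of lines.

## 3 The core procedure of CAQE and dominating sets

Let $V$ be a block of $\Phi$ and $J\subseteq\{1,\dots,k\}$. We obtain $\Phi[V,J]$ by keeping only the clauses with index in $J$, and deleting all blocks left of $V$ together with their literals. Each recursive call of CAQE works on such a formula and is recorded in a *slice*.

**Definition 1 ($\mathsf{CAQE}^{\mathsf{CORE}}$, [5, Definitions 9 and 10]).** If $V$ is the last block, a slice for $\Phi[V,J]$ has size 1. It is either a resolution refutation of the matrix (a *refutation slice*) or a satisfying assignment (a *verification slice*).

Otherwise let $V'$ be the next block. A slice of size $g\ge1$ lists triples $(\alpha_h,\beta_h,\mathcal S_h)$ for $h=1,\dots,g$. Here $\alpha_h\in\langle V\rangle$, and $\beta_h$ assigns auxiliary variables $b_r$ for $r\in J$. Further, $\mathcal S_h$ is a slice for $\Phi[V',J_h]$, where $J_h:=\{r\in J:\beta_h(b_r)=1\}$. Each $\alpha_h\cup\beta_h$ must satisfy $M\wedge G_1\wedge\dots\wedge G_{h-1}$, defined as follows.

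- If $V$ is existential, then
$$M=\bigwedge_{r\in J}(C_r|_V\vee b_r),\qquad G_h=\bigvee_{r\in J_h}\bar b_r.$$
The slice is a refutation slice if all $\mathcal S_h$ are refutation slices and it includes a resolution refutation of $M\wedge G_1\wedge\dots\wedge G_g$. It is a verification slice if $\mathcal S_g$ is the only verification slice among the $\mathcal S_h$.
- If $V$ is universal, then
$$M=\bigwedge_{r\in J}\ \bigwedge_{\ell\in C_r|_V}(\bar\ell\vee\bar b_r),\qquad G_h=\bigvee_{r\in J\setminus J_h}b_r,$$
and we require $J_h=\{r\in J:\alpha_h\nvDash C_r\}$. The two kinds of slices are defined as above, with "refutation slice" and "verification slice" interchanged.

A *$\mathsf{CAQE}^{\mathsf{CORE}}$ refutation* $\kappa$ is a sequence of slices, each referring only to earlier ones, that ends in a refutation slice for $\Phi$. Its size $|\kappa|$ is the sum of the sizes of its slices.

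**Lemma 2.** *Consider a refutation slice for $\Phi[V,J]$, where $V$ is existential and not the last block. For every $\gamma\in\langle V\rangle$ there is an $h$ such that, for all $r\in J$,*
$$\gamma\vDash C_r\ \Longrightarrow\ r\notin J_h\ \Longrightarrow\ \alpha_h\vDash C_r.$$

*Proof.* Extend $\gamma$ by setting $b_r=0$ exactly when $\gamma\vDash C_r$. The extension satisfies $M$, so it falsifies some $G_h$. This is the first implication. The second holds because $\alpha_h\cup\beta_h$ satisfies $C_r|_V\vee b_r$. ∎

**Definition 3 (dominating sets).** Let $\Phi$ have the prefix $\exists X\forall U\exists T$. A set $A\subseteq\langle X\rangle$ is *dominating* if for every $\gamma\in\langle X\rangle$ some $\gamma^*\in A$ satisfies all clauses of $\Phi$ that $\gamma$ satisfies.

By Lemma 2, the assignments $\alpha_1,\dots,\alpha_g$ of the last slice form a dominating set. This is all that the main proof uses about CAQE.

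**Corollary 4.** *A $\Sigma_3^b$ QCNF with a $\mathsf{CAQE}^{\mathsf{CORE}}$ refutation $\kappa$ has a dominating set of size at most $|\kappa|$.*

**Example 5.** Let $\mathtt{Copy}'_n$ have the prefix $\exists x_1,\dots,x_n\,\forall u_1,\dots,u_n,w\,\exists t_1,\dots,t_n$ and the clauses
$$w\vee x_i\vee u_i\vee t_i,\qquad w\vee\bar x_i\vee\bar u_i\vee t_i,\qquad w\vee\bar t_i\qquad(i=1,\dots,n).$$
This is the false formula $\mathtt{Copy}_n$ of [5] with $w$ added to each clause. The first two clauses force $\gamma^*(x_i)=\gamma(x_i)$. So the only dominating set is $\langle X\rangle$, and every $\mathsf{CAQE}^{\mathsf{CORE}}$ refutation has size at least $2^n$.

## 4 CAQE vs Q-resolution with an NP oracle

Tentrup [10, Theorem 2] translates his calculus $\forall\mathsf{Red}{+}\mathsf{Res}$ into Q-resolution by replacing each set of clause indices with the union of the outer parts of those clauses. Slices were linked to that calculus in [5, Theorem 16]. We apply Tentrup's translation directly to slices, where it costs one inference per slice.

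**Theorem 6.** *From a $\mathsf{CAQE}^{\mathsf{CORE}}$ refutation $\kappa$ of any QCNF with $k$ clauses we obtain a $\mathsf{Q\text{-}Res}^{\mathsf{NP}}$ refutation of size at most $|\kappa|+k$.*

*Proof.* For a refutation slice $\mathcal S$ for $\Phi[V,J]$, let $K_{\mathcal S}$ consist of all literals left of $V$ that occur in some $C_r$ with $r\in J$. We start with the $k$ input clauses and go through the refutation slices in order. Whenever $K_{\mathcal S}$ is not tautological, we derive a clause $L_{\mathcal S}\subseteq K_{\mathcal S}$ in one inference. This suffices, since $K_{\mathcal S}$ is empty for the last slice.

- *$V$ is the last block.* The oracle rule derives $K_{\mathcal S}$ from the clauses $C_r$ with $r\in J$. Indeed, their $V$-parts are jointly unsatisfiable, and all their other literals lie in $K_{\mathcal S}$.
- *$V$ is universal.* Then $\mathcal S_g$ is a refutation slice. Each literal of $K_{\mathcal S_g}$ lies in $K_{\mathcal S}$ or is a $V$-literal falsified by $\alpha_g$. Hence $K_{\mathcal S_g}$ is not tautological, and we take $L_{\mathcal S}:=\mathrm{red}(L_{\mathcal S_g})$.
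- *$V$ is any other existential block.* We derive $K_{\mathcal S}$ by the oracle rule from those $L_{\mathcal S_h}$ that have been derived. Their universal literals lie in $K_{\mathcal S}$. Suppose that an assignment $\sigma$ of all existential variables falsifies $K_{\mathcal S}^\exists$. Lemma 2, applied to the $V$-part of $\sigma$, gives an $h$ such that $\sigma$ falsifies $K_{\mathcal S_h}^\exists$. As $K_{\mathcal S_h}^\forall\subseteq K_{\mathcal S}^\forall$, the clause $K_{\mathcal S_h}$ is not tautological. So $L_{\mathcal S_h}$ is a premise, and $\sigma$ falsifies its existential part. ∎

No converse simulation holds. In $\mathtt{Copy}'_n$, resolving over $t_1$ and reducing gives $(x_1)$ and $(\bar x_1)$, and hence a refutation of constant size.

## 5 CAQE vs QCDCL

We recall the QCDCL system used in [5, Definitions 44–46]. We omit cube learning, which our refutations never use, and we identify a point of a trail with the initial segment preceding it.

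**Definition 7 (QCDCL).** The *current clauses* are the input clauses and those learned so far. A *trail* is a sequence of literals over distinct variables, possibly followed by $\bot$. Under a trail $\mathcal P$, an unsatisfied current clause $C$ is *conflicting* if $\mathrm{red}(C|_{\mathcal P})$ is empty. It is *unit* if $\mathrm{red}(C|_{\mathcal P})$ is a single, necessarily existential, literal $\ell$.

A run starts from the empty trail and proceeds in *steps* with three parts.

1. *Extend* the trail, always by the first applicable rule. If a clause is conflicting, append $\bot$ and stop extending. If a clause is unit, *propagate* its literal $\ell$, with this clause as *antecedent*. Otherwise *decide* a literal from the leftmost block that has unassigned variables.
2. *Learn back to* an initial segment $\mathcal P$. Starting with the conflicting clause, visit the literals $\ell$ propagated after $\mathcal P$ from right to left. Resolve with the antecedent of $\ell$ whenever $\bar\ell$ is in the clause at hand. The reduction of the result is the learned clause.
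3. *Backtrack* to an initial segment, from which the next step starts. Backtracking to the empty trail is a *restart*.

A *refutation* $\iota$ stops as soon as the empty clause is learned. Its size $|\iota|$ is the total length of its trails, not counting $\bot$.

All existential literals of a conflicting clause are false on the trail. Each resolution removes $\bar\ell$, and the existential literals it introduces were falsified earlier. Therefore:

> **(L)** Every existential literal of a clause learned back to $\mathcal P$ is falsified by $\mathcal P$ or by a decision made after $\mathcal P$.

Learning always yields legal long-distance Q-resolution derivations [2]. This means that a universal variable has opposite signs in two parents only if it is right of the pivot. For our runs this is also immediate. Pivots in $X$ are unrestricted. Our resolutions over $T$ combine a conflicting clause, which has no true literal, with antecedents of $T$-literals, whose $U$-literals are all false.

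**Definition 8 (CDCL steps, [5, Definition 47]).** A step is a *CDCL step* if there are an existential block $Y$ and an initial segment $\mathcal P$ of its trail such that

1. $\mathcal P$ assigns all variables left of $Y$;
2. after restricting the current clauses by $\mathcal P$ and reducing, the clauses over $Y$ are jointly unsatisfiable;
3. only variables of $Y$ are assigned after $\mathcal P$;
4. learning only uses antecedents of literals after $\mathcal P$, and the next trail, if any, begins with $\mathcal P$.

We write $|\iota|_{\mathsf{CDCL}}$ for the total length of the trails of the CDCL steps.

For the prefix $\exists X\forall U\exists T$, a *$T$-clause* has only variables from $T$, and a *$T$-free* clause has none.

**Definition 9 (XT-property, [2, 4]).** A $\Sigma_3^b$ QCNF has the *XT-property* if every clause with variables from both $X$ and $T$ also has one from $U$, no $T$-clause has exactly one literal, and no two $T$-clauses are resolvable.

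Fix a false QCNF $\Phi=\exists X\forall U\exists T\cdot\varphi$ with the XT-property, a dominating set $A$, and a map $\gamma\mapsto\gamma^*$ as in Definition 3. We call a clause $C$ *good* if

- **(G1)** $\gamma\vDash C$ implies $\gamma^*\vDash C$ for all $\gamma\in\langle X\rangle$, and
- **(G2)** $C$ is $T$-free, or contains a $U$-literal, or is a $T$-clause of $\Phi$.

**Lemma 10.** *The clauses of $\Phi$ are good. Reduction and resolution over $T$ preserve goodness.*

*Proof.* Input clauses fulfil (G1) by domination and (G2) by the XT-property. Reduction keeps all $X$-literals and only changes $T$-free clauses. A resolvent over $T$ has exactly the $X$-literals of its two parents, which gives (G1). Neither parent is $T$-free, and they cannot both be $T$-clauses of $\Phi$. So one of them passes a $U$-literal to the resolvent, which gives (G2). ∎

At any time of a run, let
$$F:=\{\,C|_X : C\text{ is a current $T$-free clause}\,\}.$$
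This CNF only grows. Suppose that the trail assigns only variables of $X$, and consider an unsatisfied clause with (G2) that is not $T$-free. After restriction and reduction it still has a $T$-literal, together with a $U$-literal or a second $T$-literal. It is thus neither unit nor conflicting. Hence:

> **(P)** If all current clauses fulfil (G2) and the trail assigns only variables of $X$, then the available propagations and conflicts are exactly those of propositional unit propagation on $F$.

The next lemma is the usual termination argument for CDCL with the decision learning scheme (cf. [11]), checked against Definition 8.

**Lemma 11.** *Suppose that a run has reached a trail $\mathcal P$ without $\bot$, and that either*

- *(i) $Y=T$, the trail $\mathcal P$ assigns all of $X\cup U$, and $\varphi|_{\mathcal P}$ is unsatisfiable, or*
- *(ii) $Y=X$, the trail $\mathcal P$ is empty, all current clauses fulfil (G2), and $F$ is unsatisfiable.*

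*Then finitely many CDCL steps with pivots in $Y$ either finish the refutation or lead to a trail that extends $\mathcal P$ to a conflict without further decisions.*

*Proof.* Extend $\mathcal P$ with arbitrary decisions. Only variables of $Y$ get assigned, and a conflict occurs at the latest when $Y$ is exhausted. In case (ii) this uses (P). If no decision was made, we are done.

Otherwise let $d_1,\dots,d_s$ be the decisions after $\mathcal P$. Learn back to $\mathcal P$, backtrack to $\mathcal P$, and repeat. This is a CDCL step with pivots in $Y$. The hypotheses persist, because in case (ii) the learned clause is $T$-free.

The universal literals met during learning are false under $\mathcal P$ in case (i), and are reduced away in case (ii). So by (L), the learned clause is falsified by $\mathcal P\cup\{d_1,\dots,d_s\}$. This decision sequence can never recur, since the clause would be unit or conflicting before $d_s$ is decided. There are only finitely many decision sequences. ∎

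We now come to the main argument.

**Theorem 12.** *Let $\Phi$ be a false $\Sigma_3^b$ QCNF with the XT-property, and let $A$ be a dominating set. Then $\Phi$ has a QCDCL refutation in which all but at most $|A|$ steps are CDCL steps.*

*Proof.* As long as some $\alpha\in A$ satisfies $F$, we perform the following round. Rounds start from the empty trail and only resolve over $T$, so all current clauses stay good by Lemma 10.

Make all decisions on $X$ according to $\alpha$. As $\alpha$ satisfies $F$, (P) shows that all propagations agree with $\alpha$ and no conflict occurs. The trail thus becomes $\alpha$, in some order.

Since $\Phi$ is false, $\varphi|_{\alpha\cup\mu}$ is unsatisfiable for some $\mu\in\langle U\rangle$. Make all decisions on $U$ according to $\mu$. If all of $U$ gets decided before a conflict occurs, apply Lemma 11(i). Either way, we reach a conflict on a trail whose decisions after $\alpha$ are all universal.

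Learn back to $\alpha$ and restart. By (L), the learned clause is a clause over $X$ that $\alpha$ falsifies. It enters $F$, so $\alpha$ is never chosen again. Hence there are at most $|A|$ rounds, and in each round only the last step can fail to be a CDCL step.

When the rounds end, no member of $A$ satisfies $F$. Then $F$ is unsatisfiable, because $\gamma\vDash F$ would give $\gamma^*\vDash F$ by (G1). Lemma 11(ii) leads to a conflict without decisions. By (L), learning back to the empty trail yields the empty clause. This is again a CDCL step, with $Y=X$ and $\mathcal P$ empty. ∎

For an arbitrary $\Sigma_3^b$ QCNF $\Phi$, the *preprocessed* formula $\Phi'$ of [5, Remark 50] has a new variable $w$ in the universal block, and the literal $w$ is added to every clause.

**Corollary 13 (the simulation of [5, Corollary 51]).** *Let $\kappa$ be a $\mathsf{CAQE}^{\mathsf{CORE}}$ refutation of a false $\Sigma_3^b$ QCNF $\Phi$. If $\Phi$ has the XT-property, then it has a QCDCL refutation $\iota$ with*
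$$|\iota|-|\iota|_{\mathsf{CDCL}}\le|\kappa|\cdot|\mathrm{var}(\Phi)|.$$
*In any case, $\Phi'$ has a QCDCL refutation $\iota$ with*
$$|\iota|-|\iota|_{\mathsf{CDCL}}\le|\kappa|\cdot(|\mathrm{var}(\Phi)|+1).$$

*Proof.* Corollary 4 gives a dominating set $A$ with $|A|\le|\kappa|$. A trail contains each variable at most once, so Theorem 12 gives the first bound.

The formula $\Phi'$ is false, as setting $w=0$ shows. It has the XT-property because every clause contains $w$. The $X$-parts of its clauses are those of $\Phi$, so $A$ is still dominating. Theorem 12 applied to $\Phi'$ gives the second bound. ∎

**Remark 14.** For a false $\Sigma_3^b$ QCNF, the CAQE width $\mathrm{cw}^-(\Phi)$ of [5] is the number of inclusion-maximal sets of the form $\{r:\gamma\vDash C_r\}$ with $\gamma\in\langle X\rangle$. Choosing one $\gamma$ for each such set gives a dominating set. Under the XT-property, Theorem 12 therefore also yields the bound $|\iota|-|\iota|_{\mathsf{CDCL}}\le\mathrm{cw}^-(\Phi)\cdot|\mathrm{var}(\Phi)|$ of [5, Theorem 49].

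Two trails suffice to show that the converse simulation fails.

**Proposition 15.** *The formula $\mathtt{Copy}'_n$ has the XT-property and requires $\mathsf{CAQE}^{\mathsf{CORE}}$ refutations of size at least $2^n$. It has a QCDCL refutation of size $2n+4$ without cube learning, with all steps counted.*

*Proof.* Every clause contains $w$, which gives the XT-property. The lower bound is Example 5. With decisions in boldface, the first trail is
$$(\mathbf{\bar x_1};\dots;\mathbf{\bar x_n};\mathbf{\bar w},\bar t_1,\bot).$$
We resolve the conflicting clause $w\vee x_1\vee u_1\vee t_1$ with $w\vee\bar t_1$, reduce, and learn $(x_1)$. After a restart we use
$$(x_1;\mathbf{\bar x_2};\dots;\mathbf{\bar x_n};\mathbf{\bar w},\bar t_1,\bot).$$
We resolve the conflicting clause $w\vee\bar x_1\vee\bar u_1\vee t_1$ with $w\vee\bar t_1$ and then with $(x_1)$. The result $w\vee\bar u_1$ reduces to the empty clause. Both trails have length $n+2$. ∎

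## 6 Conclusion

On false $\Sigma_3^b$ QCNFs with the XT-property, and with CDCL steps not counted, the simulation of core CAQE by QCDCL rests on one fact: resolution over the innermost block preserves domination on the outermost block. Only the last slice of the CAQE refutation is needed, and its assignments can be processed in any order.

Our proof uses the XT-property only to obtain (P). It leaves open whether the simulation holds with neither this property nor preprocessing. It also does not cover CAQE with failed assumptions, where the tested assignments need not form a dominating set.
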